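\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Inf}{\mathrm{Inf}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{The Optimal Approximation Curve for the Most Informative Odd Boolean Function, under the Unique Games Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\parskip 3pt
\maketitle

\begin{abstract}
Suppose we are given the joint distribution of finite random variables $X$ and $Y$, where $X$ is symmetric under $x\mapsto-x$, and seek an odd Boolean function $f$ that maximizes $I(f(X);Y)$. We show that if the optimum is $c$ bits, then for every fixed $\epsilon>0$ a randomized polynomial-time algorithm attains $\Gamma(c)-\epsilon$ bits in expectation. Here $\Gamma(c)$ is the limiting information of the majority function over an erasure channel of capacity $c$. Under the Unique Games Conjecture this is best possible at every $0<c<1$, and the optimal approximation ratio is $\log_2(e)/\pi\approx0.459$. The same results hold for the capacity of a binary additive-noise channel with side information at both terminals, causal at the encoder. The main ingredient is a sharp, unconditional lower bound on the information retained by a Gaussian halfspace under arbitrarily dependent sign noise.
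\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a pair of finite random variables, specified by a table of rational probabilities. We call it a \emph{symmetric source} if the alphabet of $X$ is divided into pairs $\{x,-x\}$ with $\Pr(X=x)=\Pr(X=-x)$. Nothing is assumed about the channel from $X$ to $Y$. A $\{-1,1\}$-valued function $f$ is \emph{odd} if $f(-x)=-f(x)$; every such function is balanced. We study
\[
\OPT\triangleq\max_{f\text{ odd}}I(f(X);Y).
\]

When $X$ is uniform on $\{-1,1\}^n$ and $Y$ is its image under a binary symmetric channel with crossover probability $\alpha$, Courtade and Kumar~\cite{ck} conjectured that no Boolean function, odd or not, exceeds the $1-h(\alpha)$ bits of a dictatorship.\footnote{Throughout, $h$ is the binary entropy function, $\log$ has base $2$, and $\ln$ has base $e$.} Proofs were posted in 2026~\cite{chen,kt,mb}. Earlier, Ordentlich, Shayevitz and Weinstein~\cite{osw} bounded the information of balanced functions through the moments of $\E(f(X)|Y)$. They noted that the second moment alone loses a factor of $2/\log(e)$ at high noise, recovered this factor using the fourth moment, and asked how far such an approach can go.

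For a general source there is no distinguished candidate for the optimum, and the question becomes computational: how much information can be extracted, and how good an upper bound can be computed, in time polynomial in the size of the table? The second moment is a positive semidefinite quadratic form in $f$, and can be maximized to within a factor of $2/\pi$~\cite{nesterov}. This yields about $\frac{\log(e)}{\pi}\OPT$ bits, which is less than half a bit even when $\OPT=1$.

In this paper we find the exact answer at every value of $\OPT$, assuming the Unique Games Conjecture~\cite{khot}. Let $T$ and $\xi$ be independent standard Gaussians, and define
\begin{align}
\Gamma(c)\triangleq I\left(\sign\left(\sqrt{c}\,T+\sqrt{1-c}\,\xi\right);T\right),\qquad 0\leq c\leq1.
\end{align}
Over an erasure channel of capacity $c$, a dictatorship carries $c$ bits, while by the central limit theorem the majority of many bits carries about $\Gamma(c)$.

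\begin{theorem}\label{thm:main}
\begin{enumerate}[(i)]
\item For every fixed $\epsilon>0$ there is a randomized polynomial-time algorithm that, given a symmetric source, outputs an odd function $f$ for which the expected value of $I(f(X);Y)$ is at least $\Gamma(\OPT)-\epsilon$.
\item Assume the Unique Games Conjecture. For every $0<c<1$ and $\epsilon>0$, it is NP-hard to distinguish symmetric sources with $\OPT\geq c$ from those with $\OPT\leq\Gamma(c)+\epsilon$.
\end{enumerate}
\end{theorem}

The algorithm rounds a semidefinite program by a random hyperplane, as in~\cite{gw}. Its analysis rests on the following inequality, in which the noise may have any dependence structure and only its marginal entropies enter.

\begin{theorem}\label{thm:gauss}
Let $W$ be a standard Gaussian vector in $\RR^n$, and let $Z$ be any random vector in $\{-1,1\}^n$ independent of $W$. For every unit vector $\theta\in\RR^n$,
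\begin{align}
I\big(\sign\langle\theta,W\rangle\,;\,W_1Z_1,\ldots,W_nZ_n\big)\geq\Gamma\left(1-\sum_{i=1}^n\theta_i^2H(Z_i)\right).\label{eq:gauss}
\end{align}
The function $\Gamma$ cannot be increased at any point.
\end{theorem}

To prove Theorem~\ref{thm:gauss}, we write $h$ as a multiple of the Gaussian isoperimetric profile plus a small concave remainder. The first part is controlled by the second moments $(\E Z_i)^2$, whatever the dependence. These exceed $1-H(Z_i)$ unless $Z_i$ is constant or uniform, and we show that the surplus pays for the remainder, coordinate by coordinate.

Two consequences are given in Section~\ref{sec:main}. First, under the same conjecture the best approximation ratio is $\log(e)/\pi$. Thus the factor $2/\log(e)$ that was recovered in~\cite{osw} for the hypercube cannot be recovered efficiently for general symmetric sources. Second, $\OPT$ is the capacity of a binary additive-noise channel with side information, where the encoder may use an \emph{arbitrary} Boolean function of its side information. Theorem~\ref{thm:main} therefore determines how well this capacity can be approximated.

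Efficient algorithms and guarantees for informative quantizers are known when $Y$ is binary or has a small alphabet~\cite{ky,bnop}; here both alphabets are unbounded. For the second moment, the ratio $2/\pi$ was shown to be optimal under the Unique Games Conjecture in~\cite{kn}, and under $\mathrm{P}\neq\mathrm{NP}$ in~\cite{brs}. Raghavendra~\cite{rag} showed that under the conjecture, the relaxation we use is optimal for all constraint satisfaction problems of bounded arity, but his theorem does not evaluate the resulting curve. For Max-Cut the curve was determined by O'Donnell and Wu~\cite{ow}, and there hyperplane rounding is optimal on only part of the range. Our hardness proof follows the reduction of~\cite{kkmo} and uses a theorem of Mossel~\cite{mossel}. The extremality of Gaussian halfspaces for mutual information was pointed out in~\cite{kow}. The main new step is Theorem~\ref{thm:gauss}, which makes the algorithm and the hardness bound meet.

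\section{Preliminaries}

As in~\cite{osw}, we use the expansion
\begin{align}
\Phi(m)\triangleq1-h\left(\frac{1-m}{2}\right)=\sum_{k=1}^\infty\frac{\log(e)}{2k(2k-1)}m^{2k},\qquad|m|\leq1.\label{eq:taylor}
\end{align}
It shows that $\Phi$ is convex, and that $\Phi(m)/m^2$ increases with $|m|$ from $\log(e)/2$ to $1$. For balanced $f$ we have $I(f(X);Y)=\E\,\Phi(\E(f(X)|Y))$.

Let $\varphi$ be the standard Gaussian density and $Q(s)=\Pr(\xi>s)$. For $|a|\leq1$ put
\[
q_a(t)\triangleq\Pr\left(at+\sqrt{1-a^2}\,\xi<0\right),
\]
so that $q_a(t)=Q(at/\sqrt{1-a^2})$ when $|a|<1$. For $t>0$ this is decreasing in $a$. With $M_c\triangleq1-2q_{\sqrt c}(T)$,
\begin{align}
\Gamma(c)=1-\E h(q_{\sqrt c}(T))=\E\,\Phi(M_c).\label{eq:gamma}
\end{align}
In particular $\Gamma$ is continuous, $\Gamma(0)=0$ and $\Gamma(1)=1$.

\begin{proposition}[Basic Gaussian facts]\label{prop:basic}
\begin{enumerate}[(i)]
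\item $\E(Tq_a(T))=-a/\sqrt{2\pi}$ for all $|a|\leq1$.
\item If $|a|<1$, $\sigma=\sqrt{1-a^2}$, and $\lambda$ has polynomial growth, then
\[
-\E\left(\lambda(T)\frac{\partial q_a}{\partial a}(T)\right)=\frac{\E(\xi\lambda(\sigma\xi))}{\sqrt{2\pi}\,\sigma}.
\]
\item $Q\big(\sqrt{x^2+2\ln(1/p)}\big)\leq p\,Q(x)$ for $x\geq0$ and $0<p\leq1$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), let $T'=aT+\sqrt{1-a^2}\,\xi$. Then $\E(T\mathbf 1_{T'<0})=a\,\E(T'\mathbf 1_{T'<0})$. For (ii), we have $-\partial_aq_a(t)=t\varphi(at/\sigma)/\sigma^3$ and $\varphi(t)\varphi(at/\sigma)=\varphi(t/\sigma)/\sqrt{2\pi}$; now substitute $t=\sigma\xi$. Part (iii) holds since $e^{s^2/2}Q(s)=\int_0^\infty e^{-su}\varphi(u)du$ is decreasing.
\end{proof}

A \emph{unique game} consists of a bipartite graph and a permutation $\pi_{vw}$ of $[L]=\{1,\ldots,L\}$ for each edge $(v,w)$. Its value is the largest fraction of edges on which a labeling $\ell$ of the vertices satisfies $\ell(w)=\pi_{vw}(\ell(v))$. The Unique Games Conjecture asserts that for every $\delta>0$ there is an $L$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$.

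For $g:\{-1,1\}^L\to\RR$ with Fourier coefficients $\hat g(A)$, let
\[
\Inf_i^{\leq d}(g)\triangleq\sum_{A\ni i,\ |A|\leq d}\hat g(A)^2.
\]
Let $S$ be uniform on $\{-1,1\}^L$, and let $\tilde S$ be obtained by independently keeping each coordinate with probability $c$ and otherwise replacing it by $0$. The maximal correlation between $S_i$ and $\tilde S_i$ is $\sqrt c$, so the following is a special case of Mossel's Gaussian bound.

\begin{theorem}[{\cite[Theorem 1.14 and Proposition 1.15]{mossel}}]\label{thm:mossel}
For $0<c<1$ and $\epsilon>0$ there are $\tau>0$ and $d$, independent of $L$, with the following property. If $g:\{-1,1\}^L\to[0,1]$ has $\max_i\Inf_i^{\leq d}(g)\leq\tau$, then for every $j:\{-1,0,1\}^L\to[0,1]$,
\[
\E\big(g(S)j(\tilde S)\big)\leq\Pr\left(\sqrt c\,T+\sqrt{1-c}\,\xi>Q^{-1}(\E g),\ T>Q^{-1}(\E j)\right)+\epsilon.
\]
\end{theorem}

\section{Proof of Theorem~\ref{thm:gauss}}

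Let $\kappa\triangleq\sqrt{8/\pi}\log(e)$, and split the binary entropy as $h=h_0+h_1$, where
\[
h_0(p)\triangleq\kappa\,\varphi(Q^{-1}(p)).
\]
Both parts are continuous on $[0,1]$ and vanish at the endpoints. At $p=Q(s)$ their derivatives are
\begin{align}
h_0'(p)=\kappa s,\qquad h_1'(p)=\kappa\,\eta(s),\qquad\text{where}\quad\eta(s)\triangleq\sqrt{\frac\pi8}\,\ln\frac{1-Q(s)}{Q(s)}-s.\label{eq:split}
\end{align}

\begin{proposition}\label{prop:eta}
The function $\eta$ is odd, $\eta'(s)$ increases with $|s|$, and $0\leq\eta'(s)\leq s^2/7$. In particular, $h_0$ and $h_1$ are concave, and $\eta(s)\leq s^3/21$ for $s\geq0$.
\end{proposition}

\begin{proof}
Oddness is clear. Let $N(s)=4Q(s)(1-Q(s))$, so that $1+\eta'(s)=e^{-s^2/2}/N(s)$. We use the classical identity
\[
N(s)=\frac4\pi\int_0^1\frac{e^{-s^2(1+u^2)/2}}{1+u^2}\,du,
\]
whose two sides equal $1$ at $s=0$ and have the same derivative $-\frac4\pi e^{-s^2/2}\int_0^se^{-t^2/2}dt$. It shows that $e^{s^2/2}N(s)$ decreases with $|s|$. Hence $\eta'$ increases with $|s|$ from $\eta'(0)=0$.

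For the upper bound, take $s\geq0$ and write $x=s^2/7$. We must show that $J(s)\triangleq N(s)-e^{-s^2/2}/(1+x)$ is nonnegative. Differentiation gives $J'(s)=e^{-s^2/2}J_1(s)$, with
\[
J_1(s)=\frac{s(9+7x)}{7(1+x)^2}-\frac4\pi\int_0^se^{-t^2/2}dt,
\]
and
\[
7e^{s^2/2}J_1'(s)=R(x)-\frac{28}{\pi},\qquad R(x)\triangleq\frac{(9-6x-7x^2)e^{7x/2}}{(1+x)^3}.
\]
Here $R(0)=9>28/\pi$ and $R(x)\to-\infty$ as $x\to\infty$. Moreover,
\[
R'(x)=-\frac{(3-17x+77x^2+49x^3)e^{7x/2}}{2(1+x)^4}<0,
\]
because $17^2<4\cdot3\cdot77$. Thus $J_1'$ is first positive and then negative. Since $J_1(0)=0$ and $J_1(\infty)<0$, the same is true of $J_1$. So $J$ first increases and then decreases, and $J(0)=J(\infty)=0$ gives $J\geq0$.

Concavity of $h_0$ and $h_1$ follows from~\eqref{eq:split}, as $s$ decreases with $p$.
\end{proof}

For $j=0,1$ let $H_j(c)\triangleq\E h_j(q_{\sqrt c}(T))$, so that $\Gamma=1-H_0-H_1$. A Gaussian integral gives
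\begin{align}
H_0(c)=\frac{2\log(e)}{\pi}\sqrt{1-c},\qquad D(c)\triangleq-H_0'(c)=\frac{\log(e)}{\pi\sqrt{1-c}}.\label{eq:H0}
\end{align}
Apply Proposition~\ref{prop:basic}(ii) with $a=\sqrt c$ and $\lambda(t)=\kappa\eta(at/\sigma)$. Since $\E(\xi\eta(a\xi))=a\,\E\eta'(a\xi)$, we get
\begin{align}
-H_1'(c)=D(c)\,\E\eta'(\sqrt c\,\xi)\leq\frac{D(c)}{7}.\label{eq:H1}
\end{align}
Therefore $\Gamma'(c)=D(c)\left(1+\E\eta'(\sqrt c\,\xi)\right)$. By Proposition~\ref{prop:eta},
\begin{align}
\Gamma\text{ is increasing and convex, and }\ \Gamma'(0)=\frac{\log(e)}{\pi}.\label{eq:convex}
\end{align}

We now turn to the setting of Theorem~\ref{thm:gauss}. Replacing $Z_i$ by $-Z_i$ changes neither side of~\eqref{eq:gauss}, so we may assume that $m_i\triangleq\E Z_i\geq0$. Put
\[
p_i\triangleq\Pr(Z_i=-1)=\frac{1-m_i}{2},\qquad c\triangleq\sum_i\theta_i^2\Phi(m_i).
\]
The right-hand side of~\eqref{eq:gauss} is $\Gamma(c)$. The claim is trivial for $c=0$. For $c=1$, every $Z_i$ with $\theta_i\neq0$ is constant, and both sides equal $1$. So assume $0<c<1$.

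The observation $G=(W_1Z_1,\ldots,W_nZ_n)$ is a standard Gaussian vector independent of $Z$, and the bit of interest is $B=\sign\left(\sum_i\theta_iZ_iG_i\right)$. With $P_G\triangleq\Pr(B=-1|G)$,
\begin{align}
I(B;G)=1-\E h_0(P_G)-\E h_1(P_G).\label{eq:two}
\end{align}
We bound the two terms by projecting $G$ onto two different directions. Given $u\in\RR^n$ with $\|u\|\leq1$, let $T=\langle u,G\rangle+\sqrt{1-\|u\|^2}\,G_0$, where $G_0$ is an independent standard Gaussian. Then $T$ is independent of $Z$. Given $Z$, the variables $T$ and $\sum_i\theta_iZ_iG_i$ are jointly Gaussian with unit variances and correlation
\[
a(Z)\triangleq\sum_i\theta_iu_iZ_i.
\]
Hence $\E(P_G|T)=\E_Zq_{a(Z)}(T)$, and Jensen's inequality yields
\begin{align}
\E h_j(P_G)\leq\E_Th_j\left(\E_Zq_{a(Z)}(T)\right),\qquad j=0,1.\label{eq:project}
\end{align}

\begin{lemma}\label{lem:main}
$\displaystyle\E h_0(P_G)\leq H_0(c)-D(c)\sum_i\theta_i^2\left(m_i^2-\Phi(m_i)\right)$.
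\end{lemma}

\begin{proof}
Let $r=(\sum_i\theta_i^2m_i^2)^{1/2}\in(0,1)$ and $u_i=\theta_im_i/r$, so that $\E a(Z)=r$. Write $F(t)=\E_Zq_{a(Z)}(t)$. By concavity and~\eqref{eq:split},
\[
h_0(F(t))\leq h_0(q_r(t))+\frac{\kappa rt}{\sqrt{1-r^2}}\left(F(t)-q_r(t)\right).
\]
At $t=T$ the last term has mean zero, by Proposition~\ref{prop:basic}(i). So~\eqref{eq:project} gives $\E h_0(P_G)\leq H_0(r^2)$. Since $H_0$ is concave, this is at most $H_0(c)-D(c)(r^2-c)$.
\end{proof}

For the remainder $h_1$ we keep only the nearly noiseless coordinates. Define
\[
C\triangleq\left\{i:p_i<\tfrac1{18}\right\},\qquad\psi(p)\triangleq\frac{4p}{21}\left(3+2\ln\frac1p\right),\qquad\psi(0)\triangleq0.
\]

\begin{lemma}\label{lem:rem}
$\displaystyle\E h_1(P_G)\leq H_1(c)+D(c)\left(\frac17\sum_{i\notin C}\theta_i^2\Phi(m_i)+\sum_{i\in C}\theta_i^2\psi(p_i)\right)$.
\end{lemma}

\begin{proof}
Let $\gamma=\sum_{i\in C}\theta_i^2$ and $r=\sqrt{\min(\gamma,c)}<1$. As $\Phi\leq1$, we have $c-r^2\leq\sum_{i\notin C}\theta_i^2\Phi(m_i)$. Since $D$ is increasing, \eqref{eq:H1} gives
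\begin{align}
H_1(r^2)\leq H_1(c)+\frac{D(c)}{7}\sum_{i\notin C}\theta_i^2\Phi(m_i).\label{eq:erase}
\end{align}
If $\gamma=0$, the lemma follows from~\eqref{eq:erase} and~\eqref{eq:project} with $u=0$. Otherwise, take $u_i=r\theta_i/\gamma$ for $i\in C$ and $u_i=0$ elsewhere. Then $\|u\|^2=r^2/\gamma\leq1$, and
\[
a(Z)=r(1-2\Delta),\qquad\text{where}\quad\Delta\triangleq\frac1\gamma\sum_{i\in C}\theta_i^2\mathbf 1_{Z_i=-1}\in[0,1].
\]

We introduce $\Delta$ gradually. For $0\leq s\leq1$ let
\[
F_s(t)\triangleq\E_Zq_{r(1-2\min(\Delta,s))}(t),\qquad A(s)\triangleq\E h_1(F_s(T)).
\]
Then $A(0)=H_1(r^2)$, and $\E h_1(P_G)\leq A(1)$ by~\eqref{eq:project}. The function $\zeta_s(t)\triangleq Q^{-1}(F_s(t))$ is odd. Since $q_r(t)\leq F_s(t)\leq q_{-r}(t)$ for $t>0$, it satisfies
\begin{align}
|\zeta_s(t)|\leq\frac{r|t|}{\sqrt{1-r^2}}.\label{eq:z1}
\end{align}
This bound also justifies differentiating under the expectation. Thus $A$ is continuous, and is differentiable except at the finitely many values taken by $\Delta$.

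Fix any other $s$, and put $P_s=\Pr(\Delta>s)$, $a=r(1-2s)$ and $\sigma=\sqrt{1-a^2}$. Then $\partial_sF_s=-2rP_s\,\partial_aq_a$, so by Proposition~\ref{prop:basic}(ii),
\begin{align}
A'(s)=\frac{2\kappa rP_s}{\sqrt{2\pi}\,\sigma}\,\E\Big(|\xi|\,\eta\big(\zeta_s(\sigma|\xi|)\big)\Big).\label{eq:Aprime}
\end{align}
Suppose $P_s>0$. For $x>0$, the event $\Delta>s$ alone shows that $F_s(\sigma x)\geq P_sQ(ax)\geq P_sQ(x)$. By Proposition~\ref{prop:basic}(iii),
\begin{align}
\zeta_s(\sigma x)\leq\sqrt{x^2+2\ln(1/P_s)}.\label{eq:z2}
\end{align}
In the inequality $\eta(\zeta)\leq\zeta^3/21$, bound one factor of $\zeta$ by~\eqref{eq:z1} and the other two by~\eqref{eq:z2}. This gives
\[
\eta(\zeta_s(\sigma x))\leq\frac{r\sigma x}{21\sqrt{1-r^2}}\left(x^2+2\ln\frac1{P_s}\right),
\]
which is also true when $\zeta_s(\sigma x)<0$, as the left-hand side is then nonpositive. Substituting in~\eqref{eq:Aprime}, and using $\E\xi^4=3$ and $\kappa/\sqrt{2\pi(1-r^2)}=2D(r^2)$, we obtain
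\begin{align}
A'(s)\leq r^2D(r^2)\,\psi(P_s)\leq\gamma D(c)\,\psi(P_s).\label{eq:Abound}
\end{align}
This holds trivially when $P_s=0$.

It remains to integrate over $s$. Let $V$ be uniform on $(0,1)$, coupled with $Z$ so that $\Delta$ is a nonincreasing function of $V$. Up to a null event, $\Delta>s$ if and only if $V<P_s$, so $\psi(P_s)=\E(\mathbf 1_{\Delta>s}\psi'(V))$. Also, $\psi'$ is decreasing, so $\E(\mathbf 1_{\mathcal E}\psi'(V))\leq\psi(\Pr(\mathcal E))$ for every event $\mathcal E$. Hence
\[
\gamma\int_0^1\psi(P_s)ds=\gamma\,\E(\Delta\psi'(V))=\sum_{i\in C}\theta_i^2\,\E\big(\mathbf 1_{Z_i=-1}\psi'(V)\big)\leq\sum_{i\in C}\theta_i^2\psi(p_i).
\]
Together with~\eqref{eq:erase} and~\eqref{eq:Abound}, this proves the lemma.
\end{proof}

The next proposition shows that the gain in Lemma~\ref{lem:main} covers the loss in Lemma~\ref{lem:rem} at each coordinate.

\begin{proposition}\label{prop:scalar}
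Let $m=1-2p$. Then $m^2-\Phi(m)\geq\Phi(m)/7$ for $\frac1{18}\leq p\leq\frac12$, and $m^2-\Phi(m)\geq\psi(p)$ for $0\leq p\leq\frac1{18}$.
\end{proposition}

\begin{proof}
The first claim is that $\Phi(m)\leq\frac78m^2$ for $0\leq m\leq\frac89$. By~\eqref{eq:taylor} it suffices to check $m=\frac89$, where it reads $h(\frac1{18})\geq\frac{25}{81}$. Indeed,
\[
h(\tfrac1{18})=\log18-\tfrac{17}{18}\log17=0.3095\ldots,\qquad\tfrac{25}{81}=0.3086\ldots.
\]

For the second claim we may take $p>0$. We have $m^2-\Phi(m)=h(p)-4p(1-p)$ and $h(p)\geq p\log(e)\left(\ln\frac1p+1-p\right)$. Thus
\[
\frac{m^2-\Phi(m)-\psi(p)}{p}\geq\left(\log(e)-\frac8{21}\right)\ln\frac1p+(4-\log(e))p-\left(\frac{32}7-\log(e)\right).
\]
The right-hand side is decreasing on $(0,\frac1{18}]$, and at $p=\frac1{18}$ it exceeds $3.06+0.14-3.13>0$.
\end{proof}

Adding Lemmas~\ref{lem:main} and~\ref{lem:rem} and applying Proposition~\ref{prop:scalar}, we find that
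\[
\E h_0(P_G)+\E h_1(P_G)\leq H_0(c)+H_1(c)=1-\Gamma(c).
\]
In view of~\eqref{eq:two}, this proves~\eqref{eq:gauss}.

For sharpness, take $\theta_1=\sqrt c$ and $Z_1=1$. Let the other $\theta_i$ be equal, and the other $Z_i$ be independent and uniform. The right-hand side of~\eqref{eq:gauss} is then $\Gamma(c)$ for every $n\geq2$. For almost every sequence $(G_i)$, Lindeberg's theorem shows that $\sum_{i\geq2}\theta_iZ_iG_i$ converges in law to $\sqrt{1-c}\,\xi$. So $P_G\to q_{\sqrt c}(G_1)$, and $I(B;G)\to\Gamma(c)$. This completes the proof of Theorem~\ref{thm:gauss}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\begin{proof}[Proof of part (i)]
Draw $Y$, and then draw $X_1,\ldots,X_k$ independently from the conditional law of $X$ given $Y$. Let $P(\mathbf x)$ be the probability of obtaining $\mathbf x=(x_1,\ldots,x_k)$, and set
\[
I_k(f)\triangleq\sum_{\mathbf x}P(\mathbf x)\,\Phi\left(\frac1k\sum_{j=1}^kf(x_j)\right).
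\]
Given $Y$, the empirical average has mean $\E(f(X)|Y)$ and variance at most $1/k$. Since $\Phi$ is convex and uniformly continuous, there is a $k$ depending only on $\epsilon$ such that every odd $f$ satisfies
\begin{align}
I(f(X);Y)\leq I_k(f)\leq I(f(X);Y)+\frac\epsilon2.\label{eq:sample}
\end{align}

We use the standard semidefinite relaxation of $\max I_k$, as in~\cite{rag}. Its variables are a positive semidefinite matrix $K$ indexed by the alphabet of $X$ and, for each $\mathbf x$, a probability distribution $\mu_{\mathbf x}$ on the odd functions $g:\{\pm x_1,\ldots,\pm x_k\}\to\{-1,1\}$. The constraints are
\[
K(x,x)=1,\qquad K(x,-x)=-1,\qquad K(x_i,x_j)=\sum_g\mu_{\mathbf x}(g)g(x_i)g(x_j),
\]
and the objective is
\[
\sum_{\mathbf x}P(\mathbf x)c_{\mathbf x},\qquad\text{where}\quad c_{\mathbf x}\triangleq\sum_g\mu_{\mathbf x}(g)\,\Phi\left(\frac1k\sum_{j=1}^kg(x_j)\right).
\]
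The program has polynomial size. Each odd $f$ gives a feasible point of value $I_k(f)$, so its maximum is at least $\OPT$. The algorithm solves it, draws a centered Gaussian vector $(N_x)$ with covariance $K$, and outputs $f(x)=\sign(N_x)$. This function is odd almost surely.

Fix $\mathbf x$. We apply Theorem~\ref{thm:gauss} with coordinates indexed by the functions $g$, taking $\theta_g=\sqrt{\mu_{\mathbf x}(g)}$ and $Z_g=g(x_J)$, where a single index $J$ is drawn uniformly from $[k]$. Then $1-\sum_g\theta_g^2H(Z_g)=c_{\mathbf x}$. In the notation of the previous section,
\[
\E(B|G)=\frac1k\sum_{j=1}^k\sign\left(\sum_g\theta_gg(x_j)G_g\right).
\]
The $k$ inner sums are jointly Gaussian with covariances $K(x_i,x_j)$, so they have the same law as $(N_{x_1},\ldots,N_{x_k})$. Consequently
\[
\E\,\Phi\left(\frac1k\sum_{j=1}^kf(x_j)\right)=I(B;G)\geq\Gamma(c_{\mathbf x}).
\]
Averaging over $\mathbf x$ and using~\eqref{eq:convex} gives $\E I_k(f)\geq\Gamma(\OPT)$. By~\eqref{eq:sample}, the expected information is at least $\Gamma(\OPT)-\epsilon/2$. Since $\Gamma$ is continuous, the remaining $\epsilon/2$ absorbs the finite precision of the solver and of the Gaussian samples.
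\end{proof}

For part (ii) we need the following consequence of Theorem~\ref{thm:mossel}.

\begin{lemma}\label{lem:sound}
For $0<c<1$, $0<\rho\leq1$ and $\epsilon>0$ there are $\tau>0$ and $d$, independent of $L$, such that every $g:\{-1,1\}^L\to[-1,1]$ with $\E g=0$ and $\max_i\Inf_i^{\leq d}(g)\leq\tau$ satisfies
\[
\E\,\Phi\left(\rho\,\E(g(S)|\tilde S)\right)\leq\rho^2\Gamma(c)+\epsilon.
\]
\end{lemma}

\begin{proof}
Let $M=\E(g(S)|\tilde S)$. For $s\in[-1,1]$, choose $t\in[-\infty,\infty]$ with $Q(t)=\Pr(M>s)$. Theorem~\ref{thm:mossel}, applied to $(1+g)/2$ and $j=\mathbf 1_{M>s}$ with error $\epsilon'$, gives
\[
\E(M-s)_+=\E\big((g(S)-s)j(\tilde S)\big)\leq\E\big((M_c-s)\mathbf 1_{T>t}\big)+2\epsilon'\leq\E(M_c-s)_++2\epsilon'.
\]
On $[-1,1]$, the convex function $m\mapsto\Phi(\rho m)$ is within $\epsilon/3$ of an affine function plus a finite nonnegative combination of functions $(m-s)_+$. Since $\E M=\E M_c=0$, a small enough $\epsilon'$ yields $\E\Phi(\rho M)\leq\E\Phi(\rho M_c)+\epsilon$. Finally, $\Phi(\rho m)\leq\rho^2\Phi(m)$ by~\eqref{eq:taylor}, and the claim follows from~\eqref{eq:gamma}.
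\end{proof}

We prove hardness in a slightly more general form. For $0\leq\alpha<\frac12$, call a symmetric source \emph{$\alpha$-noisy} if for all $x,y$,
\[
\alpha\Pr(X=-x,Y=y)\leq(1-\alpha)\Pr(X=x,Y=y).
\]
This holds whenever the sign of $X$ has been flipped independently with probability $\alpha$. Every symmetric source is $0$-noisy.

\begin{proposition}\label{prop:hard}
Assume the Unique Games Conjecture. Let $0<c<1$ and $0\leq\alpha<\frac12$ be rational, and let $\epsilon>0$. It is NP-hard to distinguish $\alpha$-noisy symmetric sources with $\OPT\geq c(1-h(\alpha))-\epsilon$ from those with $\OPT\leq(1-2\alpha)^2\Gamma(c)+2\epsilon$.
\end{proposition}

\begin{proof}
Take $\tau$ and $d$ from Lemma~\ref{lem:sound} with $\rho=1-2\alpha$. Choose $0<\delta<\frac12$ with $h(\delta)\leq\epsilon$ and $4d\delta/\tau^2\leq\epsilon$, and take the corresponding $L$ from the conjecture.

Given a unique game, independently draw a uniform edge $(v,w)$, the pair $(S,\tilde S)$, and a sign $N$ that equals $-1$ with probability $\alpha$. Let $\pi S$ denote the vector with $(\pi S)_{\pi(i)}=S_i$, and set
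\[
X=(w,\,N\cdot\pi_{vw}S),\qquad Y=(v,\tilde S).
\]
With $-(w,x)\triangleq(w,-x)$, this is an $\alpha$-noisy symmetric source of polynomial size. An odd function of $X$ is a family of odd functions $f_w$ on $\{-1,1\}^L$.

Suppose a labeling $\ell$ satisfies a $1-\delta$ fraction of the edges, and take $f_w(x)=x_{\ell(w)}$. Then $f(X)=NS_{\ell(v)}$ with probability at least $1-\delta$. Hence
\[
H(f(X)|Y)\leq H(NS_{\ell(v)}|Y)+h(\delta)\leq1-c(1-h(\alpha))+\epsilon.
\]

Suppose instead that the game has value at most $\delta$, and let $f$ be any odd function. Put $g_v(s)=\E(f_w(\pi_{vw}s)|v)$. This function is odd, so it has mean zero, and
\[
\E(f(X)|Y)=(1-2\alpha)\,\E(g_v(S)|v,\tilde S).
\]
Let $b$ be the probability that $\Inf_i^{\leq d}(g_v)>\tau$ for some $i$. By Lemma~\ref{lem:sound},
\[
I(f(X);Y)\leq(1-2\alpha)^2\Gamma(c)+\epsilon+b.
\]
To bound $b$, label each such $v$ by such an $i$. By convexity, the average of $\Inf_{\pi_{vw}(i)}^{\leq d}(f_w)$ over the edges at $v$ exceeds $\tau$. Influences are at most $1$, so this influence is at least $\tau/2$ on at least a $\tau/2$ fraction of those edges. Each $f_w$ has at most $2d/\tau$ coordinates with $\Inf^{\leq d}$ at least $\tau/2$. Label $w$ by one of them at random, and label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least $b\tau^2/(4d)$. Therefore $b\leq4d\delta/\tau^2\leq\epsilon$.
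\end{proof}

Part (ii) of Theorem~\ref{thm:main} follows from the continuity of $\Gamma$: apply Proposition~\ref{prop:hard} with $\alpha=0$, a rational parameter slightly larger than $c$, and a sufficiently small error.

We next determine the best multiplicative guarantee. It is a constant multiple of the quotient of the two bounds compared in~\cite{osw}.

\begin{corollary}[Optimal approximation ratio]\label{cor:ratio}
Fix a rational $0\leq\alpha<\frac12$ and $\epsilon>0$, and let
\[
\beta(\alpha)\triangleq\frac{\log(e)}{\pi}\cdot\frac{(1-2\alpha)^2}{1-h(\alpha)}.
\]
On $\alpha$-noisy symmetric sources, a randomized polynomial-time algorithm finds an odd function with expected information at least $(\beta(\alpha)-\epsilon)\OPT$. Under the Unique Games Conjecture, approximating $\OPT$ on these sources to within a factor of $\beta(\alpha)+\epsilon$ is NP-hard.
\end{corollary}

\begin{proof}
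For an $\alpha$-noisy source and odd $f$, summing over the pairs $\{x,-x\}$ shows that $m=\E(f(X)|Y)$ satisfies $|m|\leq1-2\alpha$. So by~\eqref{eq:taylor},
\[
\frac{\log(e)}2\,\E m^2\leq I(f(X);Y)\leq\frac{1-h(\alpha)}{(1-2\alpha)^2}\,\E m^2.
\]
Now $\E m^2$ is a positive semidefinite quadratic form in the values of $f$ at one point of each pair. Nesterov's algorithm~\cite{nesterov} maximizes any such form over sign vectors, in expectation, to within a factor arbitrarily close to $2/\pi$. This proves the first claim. The second follows from Proposition~\ref{prop:hard} with $c$ small and an error much smaller than $c$, since $\Gamma(c)/c\to\log(e)/\pi$ by~\eqref{eq:convex}.
\end{proof}

Finally, consider a channel that multiplies its $\pm1$ input by a noise bit $N$. The encoder causally observes side information $U$, including its current value, and the decoder observes side information $V$. The triples $(U,V,N)$ are i.i.d.\ over time, with a given rational distribution on a finite set.

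\begin{corollary}[Capacity with side information]\label{cor:cap}
Let $\mathsf C$ be the capacity of this channel. For every fixed $\epsilon>0$, a randomized polynomial-time algorithm finds a Boolean function $f$ such that multiplying the input by $f(U)$ yields a memoryless channel of expected capacity at least $\Gamma(\mathsf C)-\epsilon$. Under the Unique Games Conjecture, for every $0<c<1$ it is NP-hard to distinguish $\mathsf C\geq c$ from $\mathsf C\leq\Gamma(c)+\epsilon$.
\end{corollary}

\begin{proof}
By Shannon's theorem~\cite{shannon}, with $V$ regarded as part of the output, $\mathsf C$ is the maximum of $I(F;F(U)N|V)$ over random Boolean functions $F$ independent of $(U,V,N)$. This is at most $1-\min_fH(f(U)N|V)$. Taking $F$ uniform on $\{f,-f\}$ achieves $1-H(f(U)N|V)$. Hence
\[
\mathsf C=1-\min_fH(f(U)N|V),
\]
which is the formula of Erez and Zamir~\cite{ez} when $V$ is constant.

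Given the channel, draw an independent uniform sign $\omega$, and let $X=(U,\omega N)$ and $Y=(V,\omega)$, with $-(u,s)\triangleq(u,-s)$. This is a symmetric source whose odd functions are $f(U)\omega N$, so $\OPT=\mathsf C$. Conversely, given a symmetric source, fix a representative of each pair, write $X=NU$ with $U$ a representative, and let $V=Y$. Again $\mathsf C=\OPT$. Both claims now follow from Theorem~\ref{thm:main}.
\end{proof}

\section{Discussion}

One might hope to prove Theorem~\ref{thm:gauss} from second moments alone, with $\sum_i\theta_i^2m_i^2$ as the argument of $\Gamma$. That statement is false. Take equal weights, and let the $Z_i$ be conditionally i.i.d.\ with a random mean $a$. As $n\to\infty$, the conditional entropy $H(B|G)$ tends to $\E_Th(\E_aq_a(T))$. By Propositions~\ref{prop:basic}(ii) and~\ref{prop:eta}, for $0<r<1$ the function $a\mapsto\E\big(h'(q_r(T))q_a(T)\big)$ is strictly convex on $(0,1)$. So spreading a small part of the mass of $a$ away from $r$, while keeping the mean equal to $r$, pushes the information below $\Gamma(r^2)$. The difference between $m^2$ and $\Phi(m)$ is what compensates for this effect of dependent noise.

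Our results have two limitations. First, the hardness statements assume the Unique Games Conjecture; Theorem~\ref{thm:gauss} and the algorithms do not. Second, we optimize over odd functions rather than over all balanced ones, and both halves of Theorem~\ref{thm:main} use this. Hyperplane rounding need not preserve a global balance constraint. In the reduction, a function of the vertex $w$ alone could be balanced and highly informative. We do not know the optimal curve for the class of all balanced functions.

\begin{thebibliography}{99}

\bibitem{ck} T.~A. Courtade and G.~R. Kumar, ``Which Boolean functions maximize mutual information on noisy inputs?'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{chen} Z.~Chen, A.~Gohari, A.~Javanmard, H.~Lin, V.~Mirrokni, C.~Nair and D.~P. Woodruff, ``A proof of the most informative Boolean function conjecture,'' arXiv:2609.24931, 2026.

\bibitem{kt} V.~K. Ky and T.~Tran, ``Dictators are most informative,'' arXiv:2609.24184, 2026.

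\bibitem{mb} H.~Mahdavifar and A.~Beirami, ``The most informative bit and beyond: A proof of the Courtade--Kumar conjecture and multibit extensions,'' arXiv:2609.26444, 2026.

\bibitem{osw} O.~Ordentlich, O.~Shayevitz and O.~Weinstein, ``An improved upper bound for the most informative Boolean function conjecture,'' arXiv:1505.05794, 2015.

\bibitem{nesterov} Y.~Nesterov, ``Semidefinite relaxation and nonconvex quadratic optimization,'' \emph{Optim. Methods Softw.}, vol.~9, 1998.

\bibitem{khot} S.~Khot, ``On the power of unique 2-prover 1-round games,'' in \emph{Proc. STOC}, 2002.

\bibitem{gw} M.~X. Goemans and D.~P. Williamson, ``Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming,'' \emph{J. ACM}, vol.~42, 1995.

\bibitem{ky} B.~M. Kurkoski and H.~Yagi, ``Quantization of binary-input discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

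\bibitem{bnop} A.~Bhatt, B.~Nazer, O.~Ordentlich and Y.~Polyanskiy, ``Information-distilling quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.

\bibitem{kn} S.~Khot and A.~Naor, ``Approximate kernel clustering,'' \emph{Mathematika}, vol.~55, 2009.

\bibitem{brs} J.~Bri\"et, O.~Regev and R.~Saket, ``Tight hardness of the non-commutative Grothendieck problem,'' \emph{Theory Comput.}, vol.~13, 2017.

\bibitem{rag} P.~Raghavendra, ``Optimal algorithms and inapproximability results for every CSP?'' in \emph{Proc. STOC}, 2008.

\bibitem{ow} R.~O'Donnell and Y.~Wu, ``An optimal SDP algorithm for Max-Cut, and equally optimal Long Code tests,'' in \emph{Proc. STOC}, 2008.

\bibitem{kkmo} S.~Khot, G.~Kindler, E.~Mossel and R.~O'Donnell, ``Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?'' \emph{SIAM J. Comput.}, vol.~37, 2007.

\bibitem{mossel} E.~Mossel, ``Gaussian bounds for noise correlation of functions,'' \emph{Geom. Funct. Anal.}, vol.~19, 2010.

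\bibitem{kow} G.~Kindler, R.~O'Donnell and D.~Witmer, ``Remarks on the most informative function conjecture at fixed mean,'' arXiv:1506.03167, 2015.

\bibitem{shannon} C.~E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Develop.}, vol.~2, 1958.

\bibitem{ez} U.~Erez and R.~Zamir, ``Noise prediction for channels with side information at the transmitter,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, 2000.

\end{thebibliography}

\end{document}
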